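\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\algorithmicensure}{\textbf{Parameters:}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{A Direct Proof That Sampling Preserves Accuracy\\
in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fish, Reyzin, and Rubinstein showed that $k$ adaptive statistical queries can be
answered to accuracy $\alpha$ from $\tilde O(\sqrt k/\alpha^2)$ data points by
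adding Laplace noise to the mean of a small subsample. In this work, we give a
short, direct proof of their theorem. It uses only the inequalities of Jensen and
Hoeffding, in place of privacy amplification, adaptive composition, and a transfer
theorem for differential privacy. The proof keeps the original mechanism and
parameters, treats sampling with and without replacement together, and slightly
improves the sample complexity. We also show that their theorem on sampling
counting queries follows from the same inequality.
\end{abstract}

\noindent\textbf{Keywords:} Adaptive data analysis, subsampling, sublinear-time
algorithms

\section{Introduction}

An analyst who chooses each question after seeing the earlier answers can overfit
a dataset, even when any one of the questions would have been harmless if fixed in
advance. Adaptive data analysis asks for mechanisms whose answers stay close to the
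underlying distribution against such an analyst \citep{dwork2015preserving}.

\citet{fish2020sampling} showed that these mechanisms can be very fast: it is
enough to read a small random part of the data for each query. Their mechanism
takes three lines to describe, but its analysis rests on several substantial
results about differential privacy. In this paper, we analyze it directly.

\begin{table}[t]
\centering\small
\begin{tabular}{p{3.3cm}p{3.7cm}p{2.9cm}p{4.3cm}}
\toprule
analysis & one query & $k$ queries & accuracy on the distribution\\
\midrule
\citet{fish2020sampling} & Laplace privacy and privacy amplification &
advanced composition & transfer theorem, by a monitor\\
\midrule
the same, using \citet{jung2020new} & Laplace privacy and privacy amplification &
advanced composition & transfer theorem, by posterior resampling\\
\midrule
\citet{blanc2025subsampling}, for another mechanism & leave-many-out KL stability &
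mutual information & expected bias, then a direct product theorem\\
\midrule
this work & symmetry (Lemma~\ref{lem:addone}) & Jensen's inequality &
Hoeffding's inequality\\
\bottomrule
\end{tabular}
\caption{The ingredients of our proof and of previous analyses of sampling
mechanisms for statistical queries.}
\label{table:proofs}
\end{table}

\subsection{Motivation and Results}

A mechanism holds a sample $S$ of $n$ independent points from a distribution $D$,
and must estimate the means under $D$ of $k$ adaptively chosen queries. The
mechanism of \citet{fish2020sampling} averages each query over
$\ell=2\log(4k/\beta)/\alpha^2$ random points of $S$ and adds Laplace noise. Their
main theorem states that it runs in time
$\tilde O(\log(k)\log(k/\beta)/\alpha^2)$ per query,\footnote{Logarithms are
natural. Inside asymptotic notation they are read as being at least $1$, and
$\tilde O(f)$ suppresses factors polylogarithmic in $f$.} and that with probability
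at least $1-\beta$ every answer is within $\alpha$ of the truth, provided
\begin{equation}\label{eq:original}
n=\Omega\left(\frac{\sqrt k\,\log k\cdot\log^{3/2}\frac1{\alpha\beta}}{\alpha^2}\right).
\end{equation}
We prove this in Section~\ref{sec:sampling} (Theorem~\ref{thm:main}).
Table~\ref{table:proofs} compares the proof with earlier ones.

The idea is as follows. Imagine drawing a pool of about $n/(2\ell)$ subsamples in
advance, and answering every query from a random member of the pool. At least half
of the data is then never read, and nobody can overfit that half. We show that,
after a little smoothing, this imaginary mechanism gives \emph{every} sequence of
answers at least the likelihood that the real mechanism gives it, in geometric mean
over the pool. The smoothing increases the total mass by a factor
$e^{\tilde O(k\ell/n)}$, while the unread half deviates by order $\alpha$ with
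probability $e^{-\Omega(n\alpha^2)}$. The second factor wins once $n$ is roughly
$\sqrt{k\ell}/\alpha$, which is the desired bound.

The direct argument also removes two restrictions of the privacy argument. The
linear amplification bound used there needs the per-query privacy parameter
$\epsilon'$ to be at most $1$, although $\epsilon'$ grows linearly with $n$. And the
transfer theorem used there asks for $(\alpha/8,\alpha\beta/16)$-accuracy on the
sample, which calls for a somewhat larger $\ell$ than the stated one. Our proof
applies to the stated $\ell$ and to every $n$ above the threshold.

Finally, in Section~\ref{sec:scqs} we deduce in a few lines the guarantee of
\citet{fish2020sampling} for sampling counting queries (Theorem~\ref{thm:scq}).

\subsection{Previous Work}

\citet{dwork2015preserving} connected adaptive data analysis to differential
privacy, and \citet{bassily2016algorithmic} sharpened the connection to obtain
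sample complexity $\tilde O(\sqrt k/\alpha^2)$. \citet{fish2020sampling} combine the
transfer theorem of the latter paper with advanced composition
\citep{dwork2010boosting} and amplification by sampling
\citep{kasiviswanathan2008learn,balle2018privacy}. The simplest earlier route to
their theorem that we know of substitutes the elementary transfer theorem of
\citet{jung2020new}; it still needs both amplification and composition. Recently,
\citet{gribelyuk2026adaptive} reduced the sample complexity to
$\tilde O(\sqrt k/\alpha+1/\alpha^2)$ with a different and more elaborate mechanism,
also analyzed through privacy.

The closest work to ours is that of \citet{blanc2025subsampling}, who shows that
subsampling generalizes without added noise when responses have a small finite
range. Extending the leave-one-out stability of \citet{feldman2018calibrating}, he
compares the mechanism with a smoothed copy that sees a random half of the data. We
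take this comparison from him. He carries it out in KL divergence, using a
generalization of Hoeffding's reduction theorem, and obtains bounds on mutual
information and hence on expected bias. A direct product theorem then gives high
probability in certain settings, including his own mechanism for statistical
queries, which is built from one-bit votes.

Our contribution is to make the comparison separately for each sequence of answers.
This gives an exponential tail bound at once, with no information theory and no
boosting step. Using a pool of independent subsamples removes the need for a
reduction theorem, and stopping at the first inaccurate answer lets us handle
real-valued responses.

The smoothing is Laplace's add-one rule, and Lemma~\ref{lem:addone} is the standard
calculation behind its risk bound
\citep[see][]{catoni1997mixture,mourtada2022improper}, written for bounded
variables. Our use of a geometric mean over subsets of coordinates is in the spirit
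of the inequality of \citet{finner1992generalization}. Bounding overfitting through
pointwise likelihood ratios goes back to the max-information of
\citet{dwork2015generalization}.

\section{Model and Preliminaries}\label{sec:prelim}

Let $D$ be a distribution on a finite set $X$. A mechanism $\M$ receives
$S=(s_1,\dots,s_n)\sim D^n$ and interacts with an adversary $\A$ for $k$ rounds. In
round $i$, the adversary chooses a query $q_i$ in light of the earlier rounds, and
$\M$ responds with $a_i$. The coins of $\A$ are independent of $S$ and of the coins
of $\M$, so by conditioning on them we may assume that $\A$ is deterministic. Thus
$q_i$ is a (measurable) function of $a_1,\dots,a_{i-1}$.

\subsection{Statistical Queries and Sampling Counting Queries}

A \emph{statistical query} is a function $q:X\to[0,1]$. We write $q(D)$ for its
expectation under $D$, and $q(T)$ for its average over a tuple $T$ of points.

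\begin{definition}\label{def:accuracy}
We call $\M$ \emph{$(\alpha,\beta)$-accurate} for $k$ statistical queries if, for
every $D$ and $\A$,
\[\Pr\Big[\max_{i\le k}|a_i-q_i(D)|>\alpha\Big]\le\beta.\]
\end{definition}

A \emph{sampling counting query} is a function $q:X\to\{0,1\}$ that must be answered
with a single bit. Accuracy for these queries is defined in the same way, with $a_i$
replaced by its expectation over the coins that $\M$ uses in round $i$. Since
queries take values in $[0,1]$, we take $\alpha,\beta\in(0,1]$ throughout.

\subsection{Sampling and Hoeffding's Inequalities}

Let $I$ denote a tuple of $\ell\le n$ indices drawn uniformly from $[n]$, either with
or without replacement, and let $S_I$ be the corresponding tuple of points.
Densities of responses are taken with respect to a measure $\nu$, which is Lebesgue
measure for real responses and counting measure for bits.

\begin{definition}
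An \emph{$(\ell,B)$-sampling mechanism} answers each query $q$ by drawing a fresh
$I$, and then drawing its response from a density $\varphi_q(\,\cdot\mid S_I)$ that
depends only on $q$ and $S_I$ and is everywhere at most $B$.
\end{definition}

The only results we quote are two bounds of \citet{hoeffding1963probability}. For a
fixed query $q$, a sample $T\sim D^m$, and any real $\lambda$,
\begin{equation}\label{eq:mgf}
\E_T\big[e^{\lambda(q(T)-q(D))}\big]\le e^{\lambda^2/(8m)}.
\end{equation}
For fixed $q$ and $S$ and any $u>0$, with or without replacement,
\begin{equation}\label{eq:tail}
\Pr_I\big[|q(S_I)-q(S)|>u\big]\le 2e^{-2\ell u^2}.
\end{equation}

\section{Answering Statistical Queries}\label{sec:sampling}

In this section, we analyze Algorithm~\ref{alg:sq}. Here $\mathrm{Lap}(b)$ denotes
an independent draw from the density $e^{-|z|/b}/(2b)$. For us, $\epsilon$ and
$\delta$ serve only to specify the scale of this noise.

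\begin{algorithm}[ht]
\caption{The statistical query mechanism of \citet{fish2020sampling}}
\label{alg:sq}
\begin{algorithmic}
\ENSURE $\ell$, $\epsilon$, $\delta$, $k$
\REQUIRE Sample $S$ of size $n$, query $q$
\STATE Draw a tuple $I$ of $\ell$ uniform indices, with or without replacement.
\STATE $\epsilon':=\dfrac{\epsilon n}{4\ell\sqrt{2k\log(1/\delta)}}$ and
$b:=\dfrac1{\ell\epsilon'}$
\RETURN $q(S_I)+\mathrm{Lap}(b)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\alpha,\beta\in(0,1]$ and $k\ge1$, and let $\M$ be Algorithm~\ref{alg:sq} with
$\ell=\lceil 2\log(4k/\beta)/\alpha^2\rceil$, $\epsilon=\alpha/64$, and
$\delta=\alpha\beta/32$. Suppose that
\[n\ \ge\ n_0:=\frac{1500\sqrt{k\log(1/\delta)}\,\log(4k/\beta)}{\alpha^2}.\]
\begin{enumerate}
\item Each query takes time $O(\ell\log n)$. For $n\le n_0^{O(1)}$, this is
$\tilde O\big(\log(k)\log(k/\beta)/\alpha^2\big)$.
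\item $\M$ is $(\alpha,\beta)$-accurate for $k$ statistical queries.
\end{enumerate}
\end{theorem}

Since $\log(1/\delta)=O(\log\frac1{\alpha\beta})$ and
$\log(4k/\beta)=O(\log k\cdot\log\frac1{\alpha\beta})$,
condition~\eqref{eq:original} with a large enough constant implies $n\ge n_0$.

Part 1 is the same count as in \citet{fish2020sampling}, who charge $O(\log n)$ time
to draw an index and unit time to evaluate a query at a point, and who take $n$ of
the order in~\eqref{eq:original}. The mechanism draws $\ell$ indices (by $\ell$ steps
of a Fisher--Yates shuffle, if without replacement), makes $\ell$ evaluations, and
adds one noise value. This takes time $O(\ell\log n)$, and
$\log n_0=O(\log k+\log\ell)$.

For part 2, we must show that the adversary cannot find a query on which $S$ and $D$
disagree. We start with the fact that an empirical mean, padded with one largest
possible observation, is at least the true mean in geometric average.

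\begin{lemma}[Add-one rule]\label{lem:addone}
Let $N\ge0$ and $B>0$, and let $Y_0,\dots,Y_N$ be i.i.d.\ in $[0,B]$ with mean $\mu$.
Then $g=(B+Y_1+\dots+Y_N)/(N+1)$ satisfies $\mu\le\exp(\E[\log g])$.
\end{lemma}

\begin{proof}
Read $0/0$ as $0$. By Jensen's inequality, the independence of $Y_0$ and $g$, and
the bound $Y_0\le B$,
\[\mu\,e^{-\E[\log g]}\ \le\ \E\left[\frac{\mu}{g}\right]
=\E\left[\frac{Y_0}{g}\right]
\ \le\ (N+1)\,\E\left[\frac{Y_0}{Y_0+\dots+Y_N}\right]\ \le\ 1.\]
The last step holds because the $N+1$ ratios $Y_r/(Y_0+\dots+Y_N)$ have the same
distribution and sum to at most $1$.
\end{proof}

We now bound the chance of overfitting while the responses stay in sets of small
measure.

\begin{proposition}\label{prop:overfit}
Let $\M$ be an $(\ell,B)$-sampling mechanism. For each query $q$, fix a set $W_q$ of
responses, not depending on $S$, with $\nu(W_q)\le w$. Let $G_i$ be the event that
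$a_t\in W_{q_t}$ for all $t<i$. Then for every $i\le k$ and $\tau>0$,
\[\Pr\big[G_i\text{ and }|q_i(S)-q_i(D)|>\tau\big]
\ \le\ 2\exp\left(\frac{2k\ell Bw}{n}-n\tau^2\right).\]
\end{proposition}

\begin{proof}
Let $N=\lfloor n/(2\ell)\rfloor$. Independently of $S$, draw a pool
$P=(I_1,\dots,I_N)$ of independent copies of $I$, and let $J\subseteq[n]$ be the set
of indices that occur in none of them. Then $|J|\ge n/2$. The distribution of $J$ is
invariant under permutations of $[n]$, so $\E_P[q(S_J)]=q(S)$ for all fixed $q$
and $S$.

Fix any sequence of responses $a_1,\dots,a_{i-1}$. This also fixes the queries
$q_1,\dots,q_i$. Write $\Delta(T)=q_i(T)-q_i(D)$, and for $t<i$ put
\[f_t=\E_I\big[\varphi_{q_t}(a_t\mid S_I)\big],\qquad
g_t=\frac{B+\sum_{r=1}^N\varphi_{q_t}(a_t\mid S_{I_r})}{N+1}.\]
Given $S$, the density of the first $i-1$ responses of $\M$ at this sequence is
$\prod_{t<i}f_t$. For each $S$, Lemma~\ref{lem:addone} gives
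$f_t\le\exp(\E_P[\log g_t])$, and we have $\Delta(S)=\E_P[\Delta(S_J)]$. So for any
real $\lambda$, by Jensen's inequality,
\[e^{\lambda\Delta(S)}\prod_{t<i}f_t
\ \le\ \exp\left(\E_P\Big[\lambda\Delta(S_J)+\sum_{t<i}\log g_t\Big]\right)
\ \le\ \E_P\Big[e^{\lambda\Delta(S_J)}\prod_{t<i}g_t\Big].\]
Now average over $S\sim D^n$, keeping the sequence fixed. For each $P$, the $g_t$
involve only points outside $J$, so they are independent of $S_J$.
Hence~\eqref{eq:mgf} gives
\begin{equation}\label{eq:pointwise}
\E_S\Big[e^{\lambda\Delta(S)}\prod_{t<i}f_t\Big]
\ \le\ e^{\lambda^2/(4n)}\;\E_{S,P}\Big[\prod_{t<i}g_t\Big].
\end{equation}

Finally, integrate~\eqref{eq:pointwise} over the sequences that satisfy $G_i$. The
left side becomes an expectation over the real interaction. On the right side, for
any $S$, $P$, and $a_1,\dots,a_{t-1}$,
\[\int_{W_{q_t}}g_t\,d\nu(a_t)\ \le\ \frac{Bw+N}{N+1}
\ \le\ 1+\frac{Bw}{N+1}\ \le\ e^{2\ell Bw/n}.\]
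Integrating out $a_{i-1},\dots,a_1$ in that order therefore yields
\[\E\Big[\mathbf 1_{G_i}\,e^{\lambda(q_i(S)-q_i(D))}\Big]
\ \le\ \exp\left(\frac{\lambda^2}{4n}+\frac{2k\ell Bw}{n}\right).\]
Markov's inequality with $\lambda=2n\tau$ and with $\lambda=-2n\tau$ bounds the two
tails.
\end{proof}

Part 2 of Theorem~\ref{thm:main} follows by letting $W_q$ be the interval of accurate
answers to $q$, and taking a union bound over the first round with an inaccurate
answer. Appendix~\ref{sec:appendix} carries out this substitution.

\section{Answering Sampling Counting Queries}\label{sec:scqs}

The same proposition handles one-bit responses. To answer a sampling counting query
$q$, \citet{fish2020sampling} evaluate $q$ at one uniformly random point of $S$ and
flip the result with probability $\alpha/2$. This takes time $O(\log n)$.

\begin{theorem}\label{thm:scq}
This mechanism is $(\alpha,\beta)$-accurate for $k$ sampling counting queries
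whenever
\[n\ \ge\ \max\left\{\frac{6\sqrt k}{\alpha},\ \frac{8\log(2k/\beta)}{\alpha^2}\right\}.\]
\end{theorem}

\begin{proof}
The expected response to $q$ is within $\alpha/2$ of $q(S)$. Apply
Proposition~\ref{prop:overfit} with $\ell=B=1$, $W_q=\{0,1\}$, $w=2$, and
$\tau=\alpha/2$, so that $G_i$ always holds. The probability that
$|q_i(S)-q_i(D)|>\alpha/2$ for some $i$ is at most
$2k\exp(8k/(2n)-n\alpha^2/4)\le 2k\exp(-n\alpha^2/8)\le\beta$.
\end{proof}

The original bound has $\sqrt{k\log(1/(\alpha\beta))}/\alpha^2$ as its first term.
The smaller rate $\sqrt k/\alpha$ agrees with the mutual information bound of
\citet{blanc2025subsampling} for one-bit responses.

\begin{thebibliography}{99}

\bibitem[Balle et~al.(2018)]{balle2018privacy}
B.~Balle, G.~Barthe, and M.~Gaboardi.
Privacy amplification by subsampling: Tight analyses via couplings and divergences.
In \emph{NeurIPS}, 2018.

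\bibitem[Bassily et~al.(2016)]{bassily2016algorithmic}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem[Blanc(2025)]{blanc2025subsampling}
G.~Blanc. Subsampling suffices for adaptive data analysis.
\emph{Journal of the ACM}, 72(1):1--45, 2025. arXiv:2302.08661.

\bibitem[Catoni(1997)]{catoni1997mixture}
O.~Catoni. The mixture approach to universal model selection.
Technical report, \'Ecole Normale Sup\'erieure, 1997.

\bibitem[Dwork et~al.(2010)]{dwork2010boosting}
C.~Dwork, G.~Rothblum, and S.~Vadhan.
Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem[Dwork et~al.(2015a)]{dwork2015preserving}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem[Dwork et~al.(2015b)]{dwork2015generalization}
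C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.

\bibitem[Feldman and Steinke(2018)]{feldman2018calibrating}
V.~Feldman and T.~Steinke.
Calibrating noise to variance in adaptive data analysis. In \emph{COLT}, 2018.

\bibitem[Finner(1992)]{finner1992generalization}
H.~Finner. A generalization of H\"older's inequality and some probability
inequalities. \emph{Annals of Probability}, 20(4):1893--1901, 1992.

\bibitem[Fish et~al.(2020)]{fish2020sampling}
B.~Fish, L.~Reyzin, and B.~I.~P. Rubinstein.
Sampling without compromising accuracy in adaptive data analysis.
In \emph{ALT}, PMLR 117:297--318, 2020. arXiv:1709.09778.

\bibitem[Gribelyuk et~al.(2026)]{gribelyuk2026adaptive}
E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~P. Woodruff, H.~Yu, and S.~Zhou.
Adaptive data analysis and adversarial robustness on insertion-deletion streams.
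arXiv:2611.08699, 2026.

\bibitem[Hoeffding(1963)]{hoeffding1963probability}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Jung et~al.(2020)]{jung2020new}
C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld.
A new analysis of differential privacy's generalization guarantees.
In \emph{ITCS}, 2020. arXiv:1909.03577.

\bibitem[Kasiviswanathan et~al.(2008)]{kasiviswanathan2008learn}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately? In \emph{FOCS}, 2008.

\bibitem[Mourtada and Ga\"iffas(2022)]{mourtada2022improper}
J.~Mourtada and S.~Ga\"iffas.
An improper estimator with optimal excess risk in misspecified density estimation
and logistic regression. \emph{Journal of Machine Learning Research}, 23, 2022.
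arXiv:1912.10784.

\end{thebibliography}

\appendix

\section{Answering Statistical Queries}\label{sec:appendix}

Here we substitute the parameters of Algorithm~\ref{alg:sq} into
Proposition~\ref{prop:overfit}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Write $L=\log(4k/\beta)$ and $\Lambda=\log(1/\delta)$, both of which exceed $1$. Then
\[2L\le\ell\alpha^2\le3L,\qquad n\alpha^2\ge1500\sqrt{k\Lambda}\,L,\qquad
b=\frac{256\sqrt{2k\Lambda}}{\alpha n}.\]
In particular $\ell\le n$, and $\M$ is an $(\ell,B)$-sampling mechanism with
$B=1/(2b)$. Take $W_q=[q(D)-\alpha,\,q(D)+\alpha]$ and $w=2\alpha$. If round $i$ is
the first with $|a_i-q_i(D)|>\alpha$, then $G_i$ holds, and by the triangle inequality
one of three events occurs.
\begin{enumerate}
\item The subsample in round $i$ has $|q_i(S_I)-q_i(S)|>\alpha/2$. As $I$ is
independent of $S$ and $q_i$, by~\eqref{eq:tail} this has probability at most
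$2e^{-\ell\alpha^2/2}\le2e^{-L}$.

\item The noise in round $i$ exceeds $\alpha/4$ in absolute value. This has
probability
\[e^{-\alpha/(4b)}=\exp\left(-\frac{n\alpha^2}{1024\sqrt{2k\Lambda}}\right)\le e^{-L}.\]

\item $G_i$ holds and $|q_i(S)-q_i(D)|>\alpha/4$. With $\tau=\alpha/4$, we have
\[\frac{2k\ell Bw}{n}=\frac{k\ell\alpha^2}{128\sqrt{2k\Lambda}}\le\sqrt k\,L
\qquad\text{and}\qquad n\tau^2\ge3\sqrt k\,L,\]
so by Proposition~\ref{prop:overfit} this has probability at most
$2e^{-2L}\le e^{-L}$.
\end{enumerate}
Thus round $i$ is the first inaccurate round with probability at most
$4e^{-L}=\beta/k$. Summing over the $k$ rounds proves the theorem.
\end{proof}

\end{document}
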